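# Sigmoidal Networks with Unbounded Weights Admit No Globally Subanalytic Re-Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether sigmoidal concept classes are disguised copies of simpler ones. It shows that the network with six inputs, two standard sigmoidal hidden units and unrestricted weights cannot be simulated exactly by any fixed globally subanalytic classifier. This holds even if inputs and weights may be re-encoded arbitrarily, and differently for each finite sample. The excluded simulators include all piecewise polynomial networks, all arctangent networks, and all analytic networks with bounded weights and inputs. The same conclusion holds when the sigmoid is replaced by tanh, softplus, SiLU, GELU or ELU. As a consequence, the real exponential field is not trace definable in any model of the theory of restricted analytic functions. The proof is by compactness and gives no explicit sample size.

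## 1 Introduction

Macintyre and Sontag [14] proved that every feedforward architecture using the standard sigmoid $\sigma_s(x)=1/(1+e^{-x})$ has finite VC dimension, with no bound on the weights. They contrasted this with two more limited finiteness results. One concerns algebraic classes. The other concerns analytic activations with bounded weights and inputs. Both kinds of class can be defined from restricted analytic functions, without the exponential. So can networks of piecewise polynomial or arctangent units with arbitrary weights. We call all of these *RA-definable*; the geometric term is *globally subanalytic*.

The exponential is not RA-definable [6]. By itself this says little about learning, since sample complexity depends only on the matrix of labels that concepts assign to points. For example, the sets $\{u_2-c_2>e^{u_1-c_1}\}$ become halfplanes in the coordinates $(e^{u_1},u_2)$. One may therefore suspect that every sigmoidal class, suitably re-encoded, is RA-definable. In that case the main theorem of [14] would describe no new set systems, and unbounded weights could always be traded for a larger network with bounded ones.

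We show that this is false, already for two hidden units. In particular, the two activations discussed in [14] are not interchangeable: no arctangent architecture simulates this sigmoidal one.

Re-encodings into halfspaces are measured by sign-rank; see [3], the survey [12], and [9] for a striking example of their power. The corresponding notion for first-order structures is Walsberg's trace definability [16]. The usual obstructions do not apply to our question. All classes definable in o-minimal structures have finite VC dimension and large monochromatic rectangles [2]. Incidence bounds separate semilinear from semialgebraic classes [1], but both of those are RA-definable. The closest separation we know is that of Chernikov, Starchenko and Thomas [4], who distinguish the exponential field from polynomially bounded structures by Ramsey growth. Their invariant concerns sequences of real numbers, and does not allow points to be replaced by feature vectors.

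The proof places tiny copies of the curve $u_2=2^{u_1}$ in many directions and at many scales. Ramsey theory and finite VC dimension make every intermediate value of a simulator behave, up to scale, like a function of $u$ alone. A uniform finiteness property of power series gives a linear relation between the directions, and this relation forces the function to be rational. Moving out along the curve turns rational functions into monomials. Treating the simulator one gate at a time, we conclude that it cannot tell the two sides of the curve apart.

We consider only exact classification by a fixed simulator. We do not treat approximate simulation, or simulators that use the unrestricted exponential.

## 2 Networks and Embeddings

We use the feedforward architectures of [14]. An architecture with behavior $\beta(w,x)$ defines the concepts $\{x\mid\beta(w,x)>0\}$. The *two-unit architecture* with activation $\sigma$ is
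$$\beta(w,x)=a_0+a_1\sigma(b_1\cdot x+c_1)+a_2\sigma(b_2\cdot x+c_2),\qquad x\in\mathbb R^6,\tag{1}$$
where all coefficients are programmable.

An *RA function* is analytic near a cube $[-1,1]^n$, and is set equal to zero off the cube. Let $\mathbb R_{\rm an}$ be the ordered real field with all RA functions and real constants. *RA-definable* means first-order definable in $\mathbb R_{\rm an}$.

**Definition 2.1** A class $\mathcal C$ of subsets of a set $\mathcal X$ *embeds in* a relation $\theta\subseteq\mathbb R^r\times\mathbb R^m$ if, for all finite $\mathcal C_0\subseteq\mathcal C$ and $\mathcal X_0\subseteq\mathcal X$, there are maps $w:\mathcal C_0\to\mathbb R^r$ and $v:\mathcal X_0\to\mathbb R^m$ with
$$x\in C\iff\theta(w(C),v(x)).$$
The class is *RA-embeddable* if it embeds in some RA-definable relation. □

The maps $w$ and $v$ are arbitrary and may depend on $\mathcal C_0$ and $\mathcal X_0$. Only $\theta$ is fixed.

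Let $U=(0,\infty)^2$. Given $f:(0,\infty)\to(0,\infty)$, put
$$S^+=\{u\in U\mid u_2>f(u_1)\},\qquad S^-=\{u\in U\mid u_2<f(u_1)\}.$$

**Definition 2.2** A class $\mathcal C$ on $\mathbb R^6$ *follows* $f$ if, for every affine $A:\mathbb R^6\to\mathbb R^2$ and every finite $\mathcal X_0\subseteq\mathbb R^6$, some $C\in\mathcal C$ contains all points of $\mathcal X_0\cap A^{-1}(S^+)$ and no point of $\mathcal X_0\cap A^{-1}(S^-)$. □

## 3 Statements of Main Results

### 3.1 Networks

**Theorem 1** *The two-unit architecture (1) with $\sigma=\sigma_s$ is not RA-embeddable.*

**Corollary 3.1** This architecture embeds in none of the following, whatever their fixed depth, width and input dimension:

1. architectures with piecewise polynomial or arctangent activations and arbitrary weights;
2. architectures with analytic activations, including $\sigma_s$ itself, whose weights and inputs are bounded;
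3. finite Boolean combinations of these. □

Indeed, all of them are RA-definable. Only the tail of the activation matters. A *rescaling* of $\sigma$ is a function $a\sigma(bt+c)+d$.

**Theorem 2** *Suppose that $\sigma$ has a nonzero derivative at some point. Suppose also that a sequence of rescalings of $\sigma$ converges pointwise on $(0,\infty)$ to $e^t$, to $\log t$, or to $t^\tau$ with $\tau$ irrational. Then (1) is not RA-embeddable.*

This covers $\sigma_s$, tanh, softplus, SiLU, GELU and ELU.

### 3.2 Curves

The preceding results are instances of the following one.

**Theorem 3** *Let $f(t)=2^t$, or let $f(t)=t^\tau$ with $\tau$ irrational. No class that follows $f$ is RA-embeddable.*

### 3.3 Trace Definability

A structure $\mathcal M$ is *trace definable* in $\mathcal N$ if there is a map $M\to N^n$ under which every $\mathcal M$-definable relation is the pullback of an $\mathcal N$-definable one [16].

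**Theorem 4** *An expansion of the real field that defines the exponential, or an irrational power function, is not trace definable in any model of the theory of $\mathbb R_{\rm an}$. Hence every o-minimal expansion of the real field that is trace definable in such a model is polynomially bounded and defines no irrational power.*

## 4 Some Facts on Analytic Functions

### 4.1 Orders of Magnitude

Throughout, $K$ denotes an elementary extension of $\mathbb R_{\rm an}$. Each $x\in K$ has a standard part ${\rm st}\,x$ in the circle $\mathbb R\cup\{\infty\}$. We write $x\approx y$ if $x=(1+\varepsilon)y$ with $\varepsilon$ infinitesimal. We use four known facts.

**Fact 1** ([5], [7]). Every RA-definable set is a Boolean combination of sign conditions on *terms*. Terms are built from variables and real constants using $+$, $\times$, inversion (with $0^{-1}=0$) and RA functions.

**Fact 2** ([13], [8]). For each RA-definable function $g(x,y)$, with $y$ a single variable, there is a finite definable cover on each piece of which
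$$g=a(x)\,|y-\vartheta(x)|^e\,b(x,y).$$
Here $e\in\mathbb Q$, the functions $a,\vartheta,b$ are definable, $y\ne\vartheta(x)$, and $1/2<b<2$.

**Fact 3** ([7], Sections 2–3). $K$ embeds in a Hahn series field $\mathbb R((\Gamma))$, preserving order, field operations and RA functions. In that field any formal real power series can be evaluated at infinitesimal arguments. On their cubes, RA functions are computed by their Taylor series.

**Fact 4** ([14], Theorem 8). Every RA-definable family has finite VC dimension.

**Proposition 4.1** For each RA-definable function $g(w,v)$ there is a $q$ with the following property. Let $K_0\preceq K$, let $v\in K^m$, and let $w_0,\dots,w_q\in K_0^r$ satisfy $g(w_j,v)\neq0$. Then $g(w_{j'},v)\approx\lambda\, g(w_j,v)$ for some $j<j'$ and $\lambda\in K_0$.

*Proof.* Call nonzero $x,y\in K$ equivalent if $x\approx\lambda y$ for some $\lambda\in K_0$. The classes form a $\mathbb Q$-vector space under multiplication. We bound the number of classes of the values $g(w,v)$, $w\in K_0^r$, by induction on $m$. For $m=0$ there is at most one.

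Write $v=(v',v_m)$ and apply Fact 2. By induction, the factors $a(w,v')$ fall into boundedly many classes. Among finitely many nonzero differences $v_m-\vartheta(w,v')$, take one of least absolute value, say for $w=w^*$. Any other is either equivalent to it or infinitely larger. In the second case it is equivalent to $\vartheta(w^*,v')-\vartheta(w,v')$, and induction applies again. ∎

### 4.2 Power Series of Finite Type

Let $k=\mathbb R(X)$, where $X=(X_1,\dots,X_6)$. Let $L\subseteq k((\Gamma))$ consist of the series whose coefficients all lie in $\mathbb R[X,1/D]$, for some nonzero polynomial $D$ depending on the series. This is a valued field containing $k$ and $\mathbb R((\Gamma))$. Its valuation ring is $O=k\oplus\mathfrak m$, where $\mathfrak m$ is the maximal ideal.

Let $A$ be a finitely generated $\mathbb R$-algebra and let $F\in A[[W,Y]]$, with $W,Y$ finite tuples of variables. An *instance* of $F$ is a series in $O[[Y]]$ obtained by applying an $\mathbb R$-algebra homomorphism $A\to k$ to the coefficients and substituting elements of $\mathfrak m$ for $W$. A subset of $O[[Y]]$ has *finite type* if it consists of instances of finitely many series.

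The set $O$ has finite type, since its elements are instances of $T+W$ over $\mathbb R[T]$. Finite type is preserved by the following operations:

- sums and products (take tensor products of the algebras);
- inversion of series whose constant term is a unit (localize);
- substitution, into a fixed real power series, of series with constant term in $\mathfrak m$ (pass to a quotient).

An instance $F$ can be evaluated at $X=p\in\mathbb R^6$ and at an infinitesimal tuple $Y=y$ from $\mathbb R((\Gamma))$, provided $p$ avoids the zeros of a nonzero polynomial depending on $F$. Evaluation respects these operations. The standard part of $F(p,y)$ is the residue of the constant term of $F$, evaluated at $p$.

**Proposition 4.2** Let $\mathcal B$ have finite type. There are a number $q$ and a set $\mathcal B'$ of finite type with the following property. Every finite list of series from $L\cdot\mathcal B$ has a sublist of length at most $q$ such that each entry of the list is a linear combination of the sublist, with coefficients in $\mathcal B'$.

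*Proof.* Order the monomials $Y^\mu$ by degree and then lexicographically. If $G\in O[[Y]]$ has nonzero reduction modulo $\mathfrak m$, let ${\rm in}(G)$ be the least exponent occurring in that reduction. We use two operations, each of which preserves finite type.

*Normalization* (compare [5]). Write $F=\sum a_\mu(W)Y^\mu$. Since $A[[W]]$ is Noetherian, for some $e$ the $a_\nu$ with $|\nu|\le e$ generate the ideal of all the $a_\mu$. Hence
$$F=\sum_{|\nu|\le e}a_\nu(W)\,\bigl(Y^\nu+\text{terms of degree}>e\text{ in }Y\bigr).$$
In a nonzero instance, factor out a value $c$ of the $a_\nu$ having least valuation. The instance becomes $cG$, where $G$ lies in a fixed set of finite type and $|{\rm in}(G)|\le e$.

*Division* (as in the theorem of Grauert and Hironaka). Let $G_1,\dots,G_j$ range over a set of finite type, with prescribed initial exponents $\mu_1,\dots,\mu_j$. Pass to a quotient and a localization of each coefficient algebra. We may then assume that, at $W=0$, the series defining $G_l$ begins with a unit times $Y^{\mu_l}$.

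Give the variables $Y$ weight one and the variables $W$ a weight exceeding every $|\mu_l|$. Order all monomials by weight and then lexicographically. The least monomial of the $l$th series is now $Y^{\mu_l}$. In a series to be divided, repeatedly cancel the least monomial divisible by some $Y^{\mu_l}$. This process converges formally. On taking instances, every $G$ in a given set of finite type becomes
$$G=\sum_l Q_lG_l+G'.$$
Here $Q_l$ and $G'$ range over a set of finite type, and $G'$ has no exponent in $E_j=\bigcup_{l\le j}(\mu_l+\mathbb N^{|Y|})$.

We now choose entries $F_1,F_2,\dots$ of the list greedily. After $j$ steps we will have $c_1,\dots,c_j\in L$ of nondecreasing valuation, and normalized series $G_1,\dots,G_j$, such that:

- each $c_lG_l$ is a combination of $F_1,\dots,F_l$;
- each entry is a combination of $F_1,\dots,F_j$ plus a remainder;
- each remainder is a scalar multiple of a series from a set of finite type, has coefficients in $c_jO$, and has no exponent in $E_j$.

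All combinations have coefficients in sets of finite type, and all these sets depend only on $\mathcal B$ and $\mu_1,\dots,\mu_j$. Initially each entry is its own remainder.

If all remainders vanish, stop. Otherwise normalize the nonzero ones as $cG$. Choose one whose $c$ has least valuation, and use it to define $F_{j+1},c_{j+1},G_{j+1}$. Divide each $G$ by $G_1,\dots,G_{j+1}$. Then
$$cG=\sum_l(c/c_l)Q_l\cdot c_lG_l+cG',\qquad c/c_l\in O,$$
so the three conditions persist.

The exponent $\mu_{j+1}={\rm in}(G_{j+1})$ lies outside $E_j$. It also lies in a finite set determined by $\mu_1,\dots,\mu_j$. The possible sequences of exponents thus form a finitely branching tree, which has no infinite branch by Dickson's lemma. By König's lemma the tree is finite. This bounds the number of steps and the sets of coefficients. ∎

### 4.3 A Functional Equation

From now on we identify $\mathbb R^6$ with the space of polynomial maps $h:\mathbb R\to\mathbb R^2$ of degree at most two. The next result is a variable-coefficient relative of the classical theorems on linearly dependent ridge functions.

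**Proposition 4.3** Let $c_0,\dots,c_q$ be polynomials on $\mathbb R^6$, not all zero. Let $\rho$ be smooth on an open disc $B$, and suppose that
$$\sum_{\beta=0}^qc_\beta(h)\,\rho(h(\beta))=0\quad\text{whenever }h(0),\dots,h(q)\in B.$$
Then $\rho$ agrees with a rational function on some smaller disc.

*Proof.* We first recall a standard Wronskian argument. Suppose $\sum_\beta P_\beta(x)(x+\beta)^n=0$, where $\deg P_\beta\le D$ and some $P_\beta\neq0$. Take a minimal linearly dependent set of nonzero summands, say $j+1$ of them. The Wronskian of any $j$ of these is the same nonzero polynomial, up to a constant factor. It has degree at most $j(n+D)$ and, for $n\ge j$, it vanishes to order at least $n-j$ at $j+1$ points. Therefore $n\le q(D+q+1)$.

Now let $D$ bound the degrees of the $c_\beta$. Fix $h$ with $h(0),\dots,h(q)\in B$, and fix $e\in\mathbb R^2$. Apply the equation to the map $t\mapsto h(t)+(x+ty)e$, and expand in powers of $(x,y)$. In degree $n+D$, the $\beta$th summand contributes $(x+\beta y)^n$ times a form of degree $D$. By the preceding paragraph, each summand separately has a polynomial Taylor series, of degree at most some $n_0=n_0(q,D)$.

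Set $y=0$. We find that the function $u\mapsto c_\beta(h+u)\rho(h(\beta)+u)$ has vanishing directional derivatives of order $n_0+1$ at $u=0$. The same holds at all small $u$, since $h$ can be replaced by $h+u$. So this function is a polynomial near $0$. Choose $\beta$ and $h$ with $c_\beta(h)\ne0$. ∎

## 5 Proofs

In Sections 5.1–5.5 we prove Theorem 3. Assume, for a contradiction, that a class following $f$ embeds in an RA-definable relation $\theta$.

### 5.1 Systems

By Fact 1, $\theta$ is determined by the signs of terms $t_0=1,t_1,\dots,t_s$. We arrange that each term is a variable, a constant, or the result of one operation on earlier terms. If $t$ is an argument of an RA function, we list $t-1$ and $t+1$ before that function is applied.

Let $H\subseteq\mathbb R^6$ consist of the maps $h$ with rational coefficients. An *index* is a pair $a=(i,u)$ with $0\le i\le s$ and $u\in\mathbb Q^2$.

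A *system* consists of a model $K$, points $v(h)\in K^m$ for $h\in H$, weights $w_\alpha\in K^r$ for $\alpha\in\mathbb N$, and functions
$$g_{\alpha,a}=\lambda_{\alpha,a}\,\chi_a,\qquad \lambda_{\alpha,a}\in K,\quad \chi_a:H\to K^{>0}.$$
Write $t_{\alpha,i}(h)=t_i(w_\alpha,v(h))$. We require that $g_{\alpha,(0,u)}=1$ and that the following hold.

**(S1)** $\theta(w_\alpha,v(h))$ is true if $h(\alpha)\in S^+$ and false if $h(\alpha)\in S^-$.

**(S2)** $t_{\alpha,i}(h)\approx g_{\alpha,(i,h(\alpha))}(h)$.

**(S3)** The sign of $g_{\alpha,a}(h)$ does not depend on $\alpha$ or $h$. Neither does the standard part of $g_{\alpha,a}(h)/g_{\alpha,b}(h)$, when the denominator is nonzero.

The *profiles* of the system are the functions $T_i(u)=g_{0,(i,u)}(0)$.

Let $K^*$ be a nonprincipal ultrapower of $K$ over $\mathbb N$. Ultraproducts preserve $\approx$ and equality of standard parts. Thus (S2) and (S3) remain true in $K^*$ for $h$ and $u$ with coordinates in ${}^*\mathbb Q$.

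In particular we may *change variables*. Let $Z_n$ be rational affine maps of the plane, such that each rational point of $S^\pm$ is sent into $S^\pm$ for almost all $n$. Replacing $h$ by $(Z_n\circ h)_n$ and $u$ by $(Z_nu)_n$ gives a system in $K^*$, with profiles $(T_i(Z_nu))_n$.

### 5.2 Existence of a System

We use the Graham–Rothschild theorem [11]. A *$j$-parameter word* over a finite alphabet is a word in the letters and in variables $*_1,\dots,*_j$. Each variable occurs, and the first occurrences, called *markers*, come in order. A *subword* is obtained by substituting another parameter word for the list of variables. The theorem says that, given $j\le J$ and a number of colors, every coloring of the $j$-parameter words of a sufficiently large length $N$ is constant on the $j$-parameter subwords of some $J$-parameter word. By iterating, we can treat two values of $j$ at once.

**Proposition 5.1** A system exists.

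*Proof.* Let $q$ satisfy Proposition 4.1 for all the $t_i$.

*Step 1: encoding words.* Fix a finite alphabet $H_0\subseteq H$, a finite set of directions $\alpha\in\mathbb N$, and a finite set $\Phi$ of formulas. To a word $x=x_1\cdots x_N$ attach the point $p(x)=\sum_j\varepsilon^jx_j\in\mathbb R^6$. For a direction $\alpha$ and a position $n$, consider the affine map
$$p\longmapsto\varepsilon^{-n}\Bigl(p(\alpha)-\sum_{j<n}\varepsilon^jx_j(\alpha)\Bigr).$$
It sends $p(x)$ to $x_n(\alpha)+O(\varepsilon)$.

Take $\varepsilon$ small, choose a concept for each such map by Definition 2.2, and apply the embedding. We obtain points $v(x)$ and weights $w_\alpha(x,n)$. The weight depends only on $\alpha$, $n$ and $x_1(\alpha),\dots,x_{n-1}(\alpha)$. The statement $\theta(w_\alpha(x,n),v(x))$ is true if $x_n(\alpha)\in S^+$ and false if $x_n(\alpha)\in S^-$.

*Step 2: homogeneity.* Let $b$ be a word, of length $\ell$, containing each letter $q$ times. A $(2\ell+1)$-parameter word $V$ has *points* $v(V(bhb))$ and *weights* $w_\alpha(V(bhb),n)$, where $h\in H_0$ and $n$ is a marker of $V$. Call the weights at the first $\ell$ markers *early*. These, and the weights at the middle marker, do not depend on $h$.

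Color $V$ by the truth values of the formulas in $\Phi$ at all tuples formed from one of its points and some of its weights. Also color each $(q+1)$-parameter word $V'$. For this, use the truth values, for each $h$ and $\alpha$, at the point $v(V'(h\cdots h))$ together with its $\alpha$-weights at the $q+1$ markers.

Take a word $V^*$ with $\ell+J(\ell+1)$ parameters that is homogeneous for both colorings. Here $J$ is large in terms of $\Phi$. Let $V$ be any of its $(2\ell+1)$-parameter subwords. Then:

(a) For a formula of $\Phi$ whose parameters are early weights and $\alpha$-weights of $V$, the truth value at $v(V(bhb))$ depends only on $h(\alpha)$.

(b) Take any $q+1$ markers of $V$ at which $bhb$ has the letter $h$. The formulas of $\Phi$ satisfied by $v(V(bhb))$ and its $\alpha$-weights at these markers do not depend on the choice of markers.

For (b), substitute letters for the remaining variables and use the second coloring.

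For (a), suppose a formula distinguishes $h$ from $h'$, although $h(\alpha)=h'(\alpha)$. For $\nu\in\{h,h'\}^J$ put $x_\nu=V^*(b\,\nu_1b\cdots\nu_Jb)$. For $j\le J$, form a subword by keeping the first $\ell$ variables and those of the $j$th block $\nu_jb$, and fixing the others as in $x_\nu$. Its early weights and its $\alpha$-weights do not depend on $\nu$. Evaluated with these weights at $v(x_\nu)$, the formula reveals $\nu_j$, by homogeneity. So the points $v(x_\nu)$ shatter $J$ parameter tuples. For large $J$ this contradicts Fact 4.

Now take an ultraproduct as the alphabet, the directions and $\Phi$ exhaust $H$, $\mathbb N$ and all formulas. We obtain a model $K$, points $v(h)$, and middle weights $w_\alpha$ satisfying (S1). Let $K_\circ$ be the definable closure of the early weights. Let $K_\alpha$ be the definable closure of $K_\circ$ and all the $\alpha$-weights. These are elementary submodels, by definable choice. By (a):

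(c) The type of $v(h)$ over $K_\alpha$ depends only on $h(\alpha)$.

Sets $\{h\mid h(\alpha)=u\}$ belonging to different directions always meet. Hence the type of $v(h)$ over $K_\circ$ does not depend on $h$. We also have:

(d) If $t_{\alpha,i}(h)\ne0$, then $t_{\alpha,i}(h)\approx\lambda\,t_i(w,v(h))$ for some $w\in K_\circ^r$ and $\lambda\in K_\alpha$.

To see this, take $q$ markers carrying $h$ on each side of the middle one. Consider windows of $q+1$ consecutive markers among these $2q+1$. By (b), all windows have the same type, so $t_i$ is nonzero at all their weights. Apply Proposition 4.1 to one window, over the definable closure of its weights, to get positions $j<j'$. Then slide the window until position $j'$ is the middle marker. The weight at position $j$ is now early, which proves (d).

*Step 3: scales.* By Proposition 4.1 there are finitely many positive functions $\chi^1=1,\chi^2,\dots,\chi^e$ on $H$ with the following properties. Each is a $K_\circ$-definable function of $v(h)$. Each nonzero function $t_i(w,v(\cdot))$, with $w\in K_\circ^r$, is $\approx$ a $K_\circ$-multiple of one of them at every $h$.

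By (c) and (d), for each $\alpha$ and each index $a$ we can choose $g_{\alpha,a}=\lambda\chi^\kappa$, with $\lambda\in K_\alpha$, satisfying (S2). For $i=0$ we choose $g_{\alpha,a}=1$.

Call $\alpha$ *bad* for $(\kappa,\kappa')$ if ${\rm st}(\lambda\chi^\kappa/\chi^{\kappa'})$ is nonconstant on $H$ for some $\lambda\in K_\alpha$. Then, for some $\lambda'\in K_\alpha$, the set $\{\chi^\kappa/\chi^{\kappa'}>\lambda'\}$ is neither empty nor all of $H$. By (c), it is a union of sets $\{h(\alpha)=u\}$.

Two bad directions for the same pair would give two such sets, one contained in the other. A fiber inside the smaller set would then miss a fiber, in the other direction, outside the larger set. This is impossible. So only finitely many directions are bad for some pair. For the remaining directions, the quantities in (S3) do not depend on $h$.

*Step 4: independence of the direction.* Enumerate the indices, and divide $\mathbb R\cup\{\infty\}$ into $n$ equal arcs. Color each remaining direction by the labels $\kappa$ and the signs of its first $n$ functions $g_{\alpha,a}$, and by the arcs containing the standard parts of their ratios. By van der Waerden's theorem there is a monochromatic progression $\alpha_0+\Delta j$, $0\le j\le n$.

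Rename this progression $0,\dots,n$. Correspondingly, reparametrize $H$ by the bijection that sends $h$ to $t\mapsto h(\alpha_0+\Delta t)$. An ultraproduct over $n$ is then a system. ∎

### 5.3 A Linear Relation

Call a system *$l$-monomial* if, for each $i\le l$, one of the following holds on $U\cap\mathbb Q^2$:

- $T_i=0$;
- $T_i(u)\approx\gamma_i\,m_i(u)$, where $\gamma_i\in K^\times$ and $m_i$ is a monomial in $u_1,u_2$ with integer exponents. Moreover, $m_i=1$ unless $\gamma_i$ is infinite or infinitesimal.

Every system is $0$-monomial. Fix an $l$-monomial system with $l<s$, put $T=T_{l+1}$, and work in $K^*$.

Let $N$ be the factorial of an infinite integer, and let $\Lambda=N^{-1}\,{}^*\mathbb Z^2$. Bars denote standard parts. For finite $P\subseteq\mathbb N$, let $\Omega_P$ consist of the maps $h$ that have finite coefficients in $\Lambda$ and satisfy $\bar h(\beta)\in U$ for all $\beta\in P$. Given $u^0\in\Lambda$ with $T(u^0)\ne0$, put
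$$\rho(u)={\rm st}\bigl(T(u)/T(u^0)\bigr).$$

**Proposition 5.2** There is a $q\ge1$, independent of $u^0$, for which there are real polynomials $c_0,\dots,c_q$, not all zero, with the following property. Suppose that $h\in\Omega_{\{0,\dots,q\}}$, that $c_\alpha(\bar h)\ne0$, and that $\rho(h(\beta))$ is finite for all $\beta\ne\alpha$. Then $\rho(h(\alpha))$ is finite, and
$$\sum_{\beta=0}^qc_\beta(\bar h)\,\rho(h(\beta))=0.\tag{2}$$

*Proof.* Embed $K^*$ in $\mathbb R((\Gamma))$. A *chart* is a tuple $y$ of functions on $\Omega_P$ with infinitesimal values. An instance $F$ defines a function $F(y):h\mapsto F(\bar h,y(h))$. Identities between such functions are understood to hold off the zeros of some nonzero polynomial in $\bar h$. Write $g_{\alpha,i}$ for $g_{\alpha,(i,(1,1))}$.

We claim that for each $i\le l+1$ there is a set $\mathcal B_i$ of finite type, *independent of $P$*, such that every finite $P$ has a chart for which
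$$t_{\alpha,i}=\lambda_\alpha\,\chi\,F_\alpha(y),\qquad\lambda_\alpha\in K^*,\quad F_\alpha\in\mathcal B_i\qquad(\alpha\in P).\tag{3}$$
Here $\chi$ is a function independent of $\alpha$. We claim further that, if $i\le l$ and $T_i$ is not zero on $U\cap\mathbb Q^2$, we can take $\lambda_\alpha\chi=g_{\alpha,i}$.

We use induction on $i$, adding a bounded number of coordinates to the chart at each step. Terms that vanish on $\Omega_P$ require no argument.

First consider earlier terms $j,j'$ for which $g_{\alpha,j}/g_{\alpha,j'}$ has finite standard part $d$. By (S3), $d$ is a constant. These ratios, for $\alpha\in P$, are scalar multiples of one function. Choose $\beta\in P$ with the largest multiple in absolute value, and add the coordinate $y'=g_{\beta,j}/g_{\beta,j'}-d$. Each ratio then lies in $O\cdot(d+y')$, so it is represented by a series of finite type.

We now obtain (3) for each kind of term.

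- For a constant or a variable, take $F_\alpha=1$. A coordinate of $v(h)$ serves as $\chi$, and a coordinate of $w_\alpha$ as $\lambda_\alpha$.
- For a product, multiply the representations.
- For a sum of $t_j$ and $t_{j'}$, one of the two ratios of $g_{\alpha,j}$ and $g_{\alpha,j'}$ is finite. Factor out its denominator and use the preceding paragraph.
- For the inverse of $t_j$, note that $t_{\alpha,j}/g_{\alpha,j}$ has standard part $m_j(\bar h(\alpha))\neq0$. Since $\bar h$ fills an open set, the representing series has a unit as constant term, and can be inverted.
- For an RA function, the signs of its arguments $t_j\pm1$ are constant. So either the value is always zero, or the arguments always lie in the cube. In the latter case each nonzero argument has finite $\gamma_j$. By the last clause in the definition of $l$-monomial, it then has a *constant* standard part. Represent $g_{\alpha,j}=g_{\alpha,j}/g_{\alpha,0}$ as above, and substitute into the Taylor series at this constant point.

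Next, let $a$ be any index with $g_{\alpha,a}\ne0$. Apply Proposition 4.2 to the series $(\lambda_\alpha/\lambda_{\alpha,a})F_\alpha$, evaluate, and multiply by $\chi/\chi_a$. We obtain a subset $P_0\subseteq P$ of bounded size such that
$$\frac{t_{\alpha,i}}{g_{\alpha,a}}=\sum_{\beta\in P_0}Q_{\alpha\beta}(y)\,\frac{t_{\beta,i}}{g_{\beta,a}}\qquad(\alpha\in P).\tag{4}$$
The $Q_{\alpha\beta}$ lie in a set of finite type. Neither this set nor the bound on $|P_0|$ depends on $P$ or $a$.

If $i\le l$, take $a=(i,(1,1))$. For $\beta\in P_0$ we have $t_{\beta,i}/g_{\beta,i}=m_i(\bar h(\beta))+y_\beta$, with $y_\beta$ infinitesimal. Add these $y_\beta$ to the chart. Since $m_i(\bar h(\beta))$ is a rational function of $\bar h$, (4) becomes a representation (3) with $\lambda_\alpha\chi=g_{\alpha,i}$. This proves the claim.

Finally, take $i=l+1$ and $a=(l+1,u^0)$. Let $q\geq 1$ bound $|P_0|$, and take $P=\{0,\dots,q\}$. By (S2) and (S3), the standard part of $t_{\beta,i}/g_{\beta,a}$ is $\rho(h(\beta))$. For $\alpha\notin P_0$, equation (4) is a linear relation with one coefficient equal to $1$. The standard parts of its coefficients are rational functions of $\bar h$. Multiply them by a nonzero polynomial so that they become polynomials, all vanishing on the excluded set. These are the required $c_\beta$. ∎

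### 5.4 Rationality

**Proposition 5.3** There is an infinitesimal $\xi\in\Lambda$ for which one of the following holds.

1. $T(u+\xi)=0$ for all $u\in U\cap\mathbb Q^2$.
2. $T(u+\xi)\approx\gamma R(u)$ for all $u\in U\cap\mathbb Q^2$ off an algebraic curve. Here $\gamma\in K^*$ is nonzero and $R$ is a nonzero real rational function.

*Proof.* Give $\Lambda$ the Loeb measure obtained from $N^{-2}$ times counting measure [10]. It is translation invariant, and taking standard parts sends it to Lebesgue measure. Note that $\mathbb Q^2\subseteq M\Lambda$ for every standard integer $M\ge1$.

Suppose that $T(u)=0$ for almost every $u$ with $\bar u\in U$. Then any finitely many of the conditions in case 1 are met by arbitrarily small $\xi\in\Lambda$. Saturation gives case 1.

Otherwise $T$ is nonzero on a set of positive measure in some disc $B$ whose closure lies in $U$. Take $q$ from Proposition 5.2, and let $\varepsilon>0$ be small. Order the grid points of $B$ by $|T|$. We can choose $u^0$, with $T(u^0)\neq0$, so that within $B$:

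- $|T|>|T(u^0)|$ on a set of measure at most $\varepsilon$;
- $|T|\ge|T(u^0)|$ on a set of measure at least $\varepsilon$.

Take the polynomials $c_\beta$ for this $u^0$, and fix $\alpha$ with $c_\alpha\ne0$. Parametrize $h$ by
$$h(t)=u+(t-\alpha)z+(t-\alpha)^2z'.$$
Let $E$ be the set of real $u$ for which $c_\alpha$ vanishes identically in $(z,z')$. It is a proper algebraic subset of the plane. We use the following observation, with $\eta=1/(8q^4)$.

(G) If a disc has radius $\varrho$ and $u$ is within $\eta\varrho$ of it, there is a closed ball of pairs $(z,z')$, of radius $\eta\varrho$, on which $h(\beta)$ lies in the disc for all $\beta\in\{0,\dots,q\}\setminus\{\alpha\}$.

Indeed, center the ball at $z=0$, $z'=(o-u)/(2q^2)$, where $o$ is the center of the disc.

*Boundedness.* Let $u_*\in B\setminus E$. The ball given by (G) for $u_*$ and $B$ also serves for all $u$ near $u_*$. For fixed $u$, $z'$ and $\beta\ne\alpha$, the map $z\mapsto h(\beta)$ is injective on $\Lambda$. Hence, if $\varepsilon$ was small enough in terms of $q$ and $B$, at least half of the ball satisfies $|\rho(h(\beta))|\le1$ for all $\beta\ne\alpha$.

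On more than half of the ball, $|c_\alpha|$ exceeds a positive constant, uniformly for $\bar u$ near $u_*$. Choose a pair in both sets and apply (2). This shows that $\rho(u)$ is bounded for $\bar u$ near $u_*$.

*Smoothness.* Choose a real pair $(z_0,z_0')$ for which, at $u=u_*$, we have $c_\alpha\ne0$ and all the other values $h(\beta)$ lie in $B\setminus E$. Fix $z\in\Lambda$ with $\bar z=z_0$. Let $\varphi$ be a smooth function of integral one, supported sufficiently near $z_0'$. Averaging (2) gives, for $\bar u$ near $u_*$,
$$\rho(u)=-\sum_{\beta\ne\alpha}\int\varphi(\bar z')\,\frac{c_\beta}{c_\alpha}(\bar h)\;\rho\bigl(u+(\beta-\alpha)z+(\beta-\alpha)^2z'\bigr)\,dz'.$$

Put $M=(q!)^2$, and let $u$ run over a coset $u^1+M\Lambda$. In the $\beta$th integral, translate $z'$ by $(u^1-u)/(\beta-\alpha)^2\in\Lambda$. Then $u$ appears only through $\bar u$, and only in smooth factors. Thus on each coset we have $\rho(u)=\rho_1(\bar u)$, where $\rho_1$ is smooth on $B\setminus E$.

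Since $|\rho|\ge1$ on a set of positive measure, we can choose the coset so that $\rho_1$ has no zeros on some disc in $B\setminus E$. On that disc $\rho_1$ satisfies the equation of Proposition 4.3. This follows from (2) where $c_\alpha\neq0$, and by continuity elsewhere. Hence $\rho_1$ equals a nonzero rational function $R$ on a smaller disc. It follows that $\sum c_\beta(h)R(h(\beta))=0$ identically.

*Propagation.* Add the poles of $R$ to $E$. Call an open subset of $U$ *settled* if $\rho(u)=R(\bar u)$ whenever $u$ is in our coset and $\bar u$ lies in the subset but not in $E$.

Suppose a disc of radius $\varrho$ is settled. Let $u$ be in the coset, with $\bar u\in U\setminus E$ within $\eta\varrho$ of the disc. By (G), we can choose $z,z'\in M\Lambda$ so that $c_\alpha(\bar h)\ne0$ and the other values $\bar h(\beta)$ lie in the disc and off $E$. Comparing (2) with the identity for $R$ gives $\rho(u)=R(\bar u)$.

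Let $U'$ be the largest settled set; it is nonempty. If $U'\ne U$, some disc in $U'$ has a boundary point in $U\setminus U'$. We have just shown that such a point has a settled neighborhood. So $U'=U$.

Take an infinitesimal $\xi$ in the coset and put $\gamma=T(u^0)$. Off $E$ and the zeros of $R$, case 2 holds. ∎

### 5.5 The Result on Curves

Change variables by the translation $u\mapsto u+\xi$. This is allowed because $S^\pm$ are open. The new system is still $l$-monomial. Each of $T_0,\dots,T_{l+1}$ is now either zero on $U\cap\mathbb Q^2$ or, off an algebraic curve, $\approx$ a constant times a rational function.

Change variables again, using
$$Z_n(u)=(u_1+n,\;2^nu_2)\quad\text{if }f(t)=2^t,$$
$$Z_n(u)=(nu_1,\;d_nu_2)\quad\text{if }f(t)=t^\tau.$$
Here the $d_n$ are positive rationals with $d_n/n^\tau\to1$. These maps preserve $U$, and eventually send each point of $S^\pm$ into $S^\pm$.

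Every nonzero polynomial has a single dominant monomial $u_1^au_2^b$ along $Z_n$. In the first case, maximize $b$ and then $a$. In the second, maximize $a+\tau b$; the maximizer is unique because $\tau$ is irrational. So $Z_nu$ eventually avoids any given algebraic curve, for each $u\in U$. Moreover, for each nonzero rational function $R$ there are real numbers $e_n$ and a monomial $m$ with
$$R(Z_nu)/e_n\to m(u)\qquad(u\in U).$$
In the first case $e_n$ is a constant times $n^a2^{nb}$ and $m=u_2^b$. In the second, $e_n$ is a constant times $n^{a+\tau b}$ and $m=u_1^au_2^b$. Here $a,b\in\mathbb Z$. In both cases, if $m\ne1$ then $|e_n|$ tends to $0$ or $\infty$.

A profile $\approx\gamma R$ therefore becomes $\approx\gamma'm$, where $\gamma'=(\gamma e_n)_n$. If $\gamma$ is infinite or infinitesimal, so is $\gamma'$. Otherwise, $\gamma'$ is infinite or infinitesimal whenever $m\ne1$. The new system is thus $(l+1)$-monomial.

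By induction there is an $s$-monomial system. In it, every profile has constant sign on $U\cap\mathbb Q^2$. By (S2) and (S3), the truth value of $\theta(w_0,v(h))$ is the same for all $h$ with $h(0)\in U$. This contradicts (S1), and proves Theorem 3. ∎

### 5.6 The Results on Networks and Structures

For Theorem 2, suppose $\sigma'(p)\ne0$. The rescalings $n(\sigma(p+t/n)-\sigma(p))/\sigma'(p)$ converge to $t$. Use one hidden unit in this way, and use the other for the assumed limit. We obtain two-unit functions of $u$ converging pointwise on $U$ to $u_2-2^{u_1}$, to $\log_2u_2-u_1$, or to $u_2-u_1^\tau$.

Composing with an affine map $\mathbb R^6\to\mathbb R^2$ gives functions of the form (1). On a finite set of points mapped into $S^+\cup S^-$, their signs are eventually correct. So the class follows $2^t$ or $t^\tau$, and Theorem 3 applies.

For $\sigma_s$, softplus and SiLU, we have $\sigma(t-n)/\sigma(-n)\to e^t$. In particular this proves Theorem 1. The same limit holds for $1+\tanh(t/2)$ and for $1+{\rm ELU}$. For GELU, we have $\sigma(t/n-n)/\sigma(-n)\to e^t$.

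For Theorem 4, the relation $A(x)\in S^+$ between $x\in\mathbb R^6$ and the coefficients of an affine map $A$ is definable in the given structure. Suppose it were the pullback of a relation definable in a model $K$. Treat the parameters of that relation as additional weights. The existence of an embedding of a given finite part is then a first-order sentence that is true in $K$, and hence in $\mathbb R_{\rm an}$. This contradicts Theorem 3. The last assertion follows from Miller's theorem [15]: an o-minimal expansion of the real field is either polynomially bounded or defines the exponential. ∎

## 6 Counterexamples

Several features of the statements cannot be removed.

Two hidden units are necessary. With one, monotonicity of $\sigma_s$ makes every concept a halfspace, the empty set, or the whole space.

The directions $b_1,b_2$ must be allowed to vary. If they are fixed, multiply (1) by its two positive denominators. The result is linear in the four features
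$$1,\qquad e^{-b_1\cdot x},\qquad e^{-b_2\cdot x},\qquad e^{-(b_1+b_2)\cdot x},$$
however large the other weights are.

Bounding both weights and inputs makes (1) RA-definable. Bounding only the inputs changes nothing, since any finite sample can be scaled into a cube.

Irrationality is needed in Theorem 3. For rational $\tau$, the affine preimages of $S^+$ form a semialgebraic class that follows $t^\tau$.

Finally, the simulator cannot be an arbitrary analytic network. Section 6 of [14] gives an analytic squashing function whose two-unit networks have infinite VC dimension, and every class embeds in such a family.

We do not know whether $\mathbb R_{\rm an}$ can be replaced, in Theorem 1, by an arbitrary polynomially bounded o-minimal structure. We also do not know whether every arctangent architecture embeds in a sigmoidal one.

## References

[1] Basit, A., A. Chernikov, S. Starchenko, T. Tao, and C.-M. Tran, "Zarankiewicz's problem for semilinear hypergraphs," *Forum Math. Sigma* **9** (2021).

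[2] Basu, S., "Combinatorial complexity in o-minimal geometry," *Proc. London Math. Soc.* **100** (2010): 405–428.

[3] Ben-David, S., N. Eiron, and H.U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Machine Learning Research* **3** (2002): 441–461.

[4] Chernikov, A., S. Starchenko, and M.E.M. Thomas, "Ramsey growth in some NIP structures," *J. Inst. Math. Jussieu* **20** (2021): 1–29.

[5] Denef, J., and L. van den Dries, "p-adic and real subanalytic sets," *Annals of Math.* **128** (1988): 79–138.

[6] van den Dries, L., "A generalization of the Tarski-Seidenberg theorem, and some nondefinability results," *Bull. AMS* **15** (1986): 189–193.

[7] van den Dries, L., A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Annals of Math.* **140** (1994): 183–205.

[8] van den Dries, L., and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, Quaderni di Matematica **11** (2002): 87–116.

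[9] Göös, M., N. Harms, V. Imbach, and D. Sokolov, "Sign-rank of k-Hamming distance is constant," arXiv:2506.12022, 2025.

[10] Goldblatt, R., *Lectures on the Hyperreals*, Springer, New York, 1998.

[11] Graham, R.L., and B.L. Rothschild, "Ramsey's theorem for n-parameter sets," *Trans. Amer. Math. Soc.* **159** (1971): 257–292.

[12] Hatami, H., and P. Hatami, "Structure in communication complexity and constant-cost complexity classes," arXiv:2401.14623, 2024, updated 2026.

[13] Lion, J.-M., and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier* **47** (1997): 859–884.

[14] Macintyre, A., and E.D. Sontag, "Finiteness results for sigmoidal 'neural' networks," *Proc. 25th ACM Symp. Theory of Computing*, 1993: 325–334.

[15] Miller, C., "Exponentiation is hard to avoid," *Proc. Amer. Math. Soc.* **122** (1994): 257–259.

[16] Walsberg, E., "Trace definability I: preservation and characterizations," arXiv:2504.05566.
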